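\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\N}{\mathbf N}
\newcommand{\Q}{\mathbf Q}
\newcommand{\CC}{\mathbf C}
\newcommand{\T}{\mathbf T}
\newcommand{\OO}{\mathcal O}
\newcommand{\ii}{\mathrm i}

\title{On the number of sensors needed for the regional gradient observability of time fractional diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a bounded number of localized sensors can recover, in a subregion, the initial gradient of a Riemann--Liouville diffusion process of order $\alpha\in(0,1]$. The answer is given for all boxes and all other crystallographic domains, in every dimension. If the domain is a box whose squared side lengths are pairwise incommensurable, one pointwise sensor is strategic for every interior subregion, even when the eigenvalue multiplicities are unbounded. On every other crystallographic domain, the unit square included, no finite suite of pointwise sensors is strategic for any open subregion, however small. The same holds for any given number of sensors with arbitrary spatial distributions, once their diameters are small enough. Finally, for an interior subregion of the unit square, we show that the least number of sensors of diameter $\eta$ lies between constant multiples of $\sqrt{\log\log(1/\eta)}$ and $\log(1/\eta)$.
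\end{abstract}

\section{Introduction}

Sub-diffusion in porous and disordered media is commonly modelled by diffusion equations with a fractional time derivative. Such a process is measured by finitely many sensors, and the first design question is how many are needed. For observation on the whole domain the answer is classical: there must be at least as many sensors as the largest multiplicity of an eigenvalue (Sakawa, 1975; El Jai and Pritchard, 1988). On a square or a cube the multiplicities are unbounded, so no finite suite is strategic.

Regional analysis asks only for the state (El Jai, Simon and Zerrik, 1993) or its gradient (Zerrik and Bourray, 2003) in a subregion $\omega$. Ge, Chen and Kou (2016) brought regional gradient observability to time fractional systems. One of their stated motives is that fewer sensors should then be needed, and their applications concern zone, pointwise and filament sensors on the unit square. However, the available regional criteria either assume bounded multiplicities (see Al-Saphory, Al-Joubory and Jasim, 2013) or restate the problem as an infinite system of equations for Fourier coefficients. They do not tell us whether finitely many localized sensors can observe even one subregion of the square.

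Our goal is to answer this question on all crystallographic domains. Let $N(\omega,\eta)$ be the least number of sensors of diameter at most $\eta$ that determine every initial gradient supported in $\omega$. The locations and spatial distributions are free, and $\eta=0$ covers pointwise sensors. For every nonempty open $\omega$ with $\overline\omega\subset\Omega$ we prove the following.
\begin{enumerate}
\item If $\Omega$ is a box with sides $a_1,\dots,a_n$ and $a_i^2/a_j^2\notin\Q$ for $i\ne j$, then $N(\omega,0)=1$ (Theorem~\ref{thm:one}). This includes boxes on which no finite suite observes the whole domain.
\item On every other crystallographic domain, $N(\omega,0)=\infty$ and $N(\omega,\eta)\to\infty$ as $\eta\to0$ (Theorem~\ref{thm:never}).
\item On the unit square, for small $\eta>0$ (Theorems~\ref{thm:never} and~\ref{thm:zone}),
\begin{equation}\label{eq:bounds}
c_\omega\sqrt{\log\log(1/\eta)}\le N(\omega,\eta)\le C_\omega\log(1/\eta).
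\end{equation}
\end{enumerate}
As far as we know, these results are new for the heat equation as well, apart from the classical case of simple spectrum in item 1.

The closest earlier results are the following. The known obstruction to finitely many point measurements on a cube is an eigenfunction that vanishes at all the points (Green, Le Balc'h, Martin and Orsoni, 2024, Proposition 3.2). An eigenfunction cannot vanish on an open set, so this says nothing about subregions. On the disc, where the multiplicities are at most two, two flux sensors determine a source (Hettlich and Rundell, 2001), also in the fractional case (Cheng, Jin, Kian and Li, 2026). Agranovsky and Quinto (2003) classified the hypersurfaces on which a wave with compactly supported data can stay at rest in a crystallographic domain. Item 2 shows that, in the domains it covers, any finite set can stay at rest, wherever the data are required to be supported.

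Item 2 rests on the rotations attached to the primes $x^2+dy^2$. These are not symmetries of the domain, but each of them maps a part of the frequency lattice into the lattice. We combine many of them by counting unknowns and equations on almost invariant finite sets (F\o lner, 1955), a device that goes back to Tamari (1954) in the theory of group rings. The upper bound in item 3 uses interpolation on separated sets of frequencies, in the manner of Kahane (1962).

Section~2 formulates the problem. Section~3 proves the obstruction for localized sensors, and Section~4 reconstructs the gradient from one sensor in the remaining domains. Section~5 treats zone, pointwise and filament sensors on the unit square.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Let $\Omega\subset\R^n$, $n\ge2$, be a \emph{crystallographic domain}. This means that $\Omega$ is a bounded open convex polytope and a fundamental domain of the discrete group $W$ generated by the reflections in its facets. Boxes and equilateral triangles are examples. The Dirichlet eigenfunctions of $\Omega$ are restrictions of trigonometric polynomials (B\'erard, 1980), and we regard them as functions on $\R^n$. Throughout, $\N=\{1,2,\dots\}$.

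For $0<\alpha\le1$ and $b>0$ consider
\begin{equation}\label{eq:system}
\left\{\begin{array}{ll}
{}_0D_t^\alpha y=\Delta y&\text{in }\Omega\times(0,b),\\
y=0&\text{on }\partial\Omega\times(0,b),\\
\lim_{t\to0^+}{}_0I_t^{1-\alpha}y=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann--Liouville derivative and integral. Let $\lambda$ run over the distinct eigenvalues of $-\Delta$, with spectral projections $P_\lambda$. In terms of the Mittag-Leffler function, the solution is $y(t)=\sum_\lambda t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)P_\lambda y_0$ (Ge et al., 2016).

A \emph{sensor} is a real distribution $f$ on $\R^n$ supported in $\overline\Omega$, and its \emph{diameter} is that of its support. This covers zone sensors $f\in L^2(\Omega)$, pointwise sensors $f=\delta_\sigma$, filament sensors and flux sensors. The outputs of $f_1,\dots,f_p$ are
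\begin{equation}\label{eq:output}
z_i(t)=\sum_\lambda t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)\langle f_i,P_\lambda y_0\rangle,\qquad 0<t<b.
\end{equation}
In a sector about the positive axis we have
\begin{equation}\label{eq:ML}
|E_{\alpha,\alpha}(-\zeta)|\le C(1+|\zeta|)^{-2}
\end{equation}
(Podlubny, 1999, Theorem 1.4). Accordingly we call $y_0$ \emph{admissible} if $\sum_\lambda\lambda^{-2}|\langle f_i,P_\lambda y_0\rangle|<\infty$ for all $i$. This only ensures that the outputs are defined. It holds for all $y_0\in L^2(\Omega)$ with zone sensors, and for all $y_0\in C_c^\infty(\Omega)$ with any sensors. By the Cauchy--Schwarz inequality, it also holds for all $y_0\in H_0^1(\Omega)$ with pointwise sensors on a box of dimension $n\le9$.

\subsection{Definitions and characterizations}

\begin{defn}
A state $y_0$ is \emph{silent} for $f_1,\dots,f_p$ if $\langle f_i,P_\lambda y_0\rangle=0$ for all $i$ and $\lambda$.
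\end{defn}

The next statement follows from a standard argument; compare Sakamoto and Yamamoto (2011).

\begin{prop}\label{prop:modes}
If $y_0$ is admissible, then $z_i$ on $(0,b)$ determines all the numbers $c_\lambda=\langle f_i,P_\lambda y_0\rangle$. In particular, the outputs vanish if and only if $y_0$ is silent.
\end{prop}

\begin{proof}
By \eqref{eq:ML}, the series \eqref{eq:output} is analytic on $(0,\infty)$, so it is determined there. The function $t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$ is nonnegative and has Laplace transform $(\tau^\alpha+\lambda)^{-1}$. Differentiation in $\tau$ and Fubini's theorem give
\[
\int_0^\infty te^{-\tau t}z_i(t)\,dt=\alpha\tau^{\alpha-1}F(\tau^\alpha),\qquad F(\zeta)=\sum_\lambda\frac{c_\lambda}{(\zeta+\lambda)^2},\qquad \tau>0.
\]
The function $F$ is meromorphic in $\CC$, and $c_\lambda=\lim_{\zeta\to-\lambda}(\zeta+\lambda)^2F(\zeta)$.
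\end{proof}

\begin{defn}\label{def:strategic}
Let $\omega\subseteq\Omega$ be nonempty and open. A suite of sensors is \emph{gradient $\omega$-strategic} if every admissible $y_0\in H_0^1(\omega)$, extended by zero, whose outputs vanish satisfies $\nabla y_0=0$. For $\eta\ge0$, we let $N(\omega,\eta)\in\N\cup\{\infty\}$ be the least number of sensors of diameter at most $\eta$ in such a suite.
\end{defn}

\begin{rem}
By Proposition~\ref{prop:modes}, $N(\omega,\eta)$ does not depend on $\alpha$ or $b$. Definition~\ref{def:strategic} is the problem with zero residual gradient of Ge et al.\ (2016, Section 4). Those authors ask for the injectivity of $K\nabla^*p_\omega^*$, where $K$ is the output map and $p_\omega^*$ is extension by zero. For $n\ge2$ this must be understood on gradient fields, since $\nabla^*$ annihilates divergence-free fields. On a field $\nabla y_0$ the operator gives $-K\Delta y_0$, and $\Delta y_0$ is silent exactly when $y_0$ is. So the two formulations lead to the same question.
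\end{rem}

\begin{defn}
A crystallographic domain is \emph{non-arithmetic} if it is a box $\prod_j(0,a_j)$, up to a rigid motion, with $a_i^2/a_j^2\notin\Q$ for all $i\ne j$. Otherwise it is \emph{arithmetic}.
\end{defn}

\subsection{An example}\label{sec:example}

The unit square is arithmetic, and its eigenvalues $\pi^2(m^2+l^2)$ have unbounded multiplicities. The box $\Omega_3$ defined by
\[
(\pi^2/a_1^2,\ \pi^2/a_2^2,\ \pi^2/a_3^2)=(1,\ \sqrt2,\ 1+\sqrt2)
\]
is non-arithmetic. Its multiplicities are unbounded too, because the mode $(m,m,l)$ has eigenvalue $(1+\sqrt2)(m^2+l^2)$. In dimension five, the non-arithmetic box with $\pi^2/a_j^2=1+j\sqrt2$ has on the order of $\lambda^{5/2}$ modes below $\lambda$, but only $O(\lambda^2)$ distinct eigenvalues. Thus neither the largest nor the average multiplicity separates the two classes.

What distinguishes the square is visible on the torus $\CC/\Z[\ii]$. The maps $x\mapsto(2\pm\ii)x$ fix the origin and multiply eigenvalues by $5$. Hence, for every smooth periodic $g$, all spectral components of $g((2+\ii)x)-g((2-\ii)x)$ vanish at the origin. Every prime congruent to $1$ modulo $4$ gives such a family of states. The difficulty is to make them cancel exactly outside $\omega$, and to do so for several arbitrary sensors at once.

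We shall need two lemmas. Write $x=(x',x'')\in\CC\times\R^{n-2}$. For an integer $d\ge1$ and a lattice $\Lambda_1\subset\R^{n-2}$ with dual lattice $\Lambda_1^*$, put
\[
\OO=\Z+\ii\sqrt d\,\Z,\quad \Lambda_0=\Z+\frac{\ii}{\sqrt d}\,\Z,\quad
\Lambda=\Lambda_0\times\Lambda_1,\quad \Lambda^*=\OO\times\Lambda_1^*,\quad \T=\R^n/\Lambda.
\]
For $\zeta\in\CC\times\R^{n-2}$ and a compactly supported distribution $\mu$, let
\[
e_\zeta(x)=\exp\big(2\pi\ii(\operatorname{Re}(\zeta'x')+\zeta''\cdot x'')\big),\qquad \widehat\mu(\zeta)=\langle\mu,e_{-\zeta}\rangle.
\]
The characters of $\T$ are the $e_k$ with $k\in\Lambda^*$. A complex number $\gamma$ acts by $\gamma x=(\gamma x',x'')$, so that $e_{\gamma\zeta}(x)=e_\zeta(\gamma x)$. If $\gamma\in\OO$, then $\gamma\Lambda\subseteq\Lambda$.

\begin{lem}\label{lem:images}
Let $\Omega$ be arithmetic. After a similarity of $\R^n$, the group $W$ contains the translations by a lattice $\Lambda$ of the above form, with $d=1$ for a square or a cube. Write $W=\bigsqcup_{j=1}^\kappa\Lambda w_j$. Then for $y\in C_c^\infty(\Omega)$ and every sensor $f$,
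\begin{equation}\label{eq:images}
\langle f,P_\lambda y\rangle=\frac1{|\T|}\sum_{j=1}^\kappa\det(w_j)\sum_{k\in\Lambda^*,\ 4\pi^2|k|^2=\lambda}\widehat y(k)\,\langle(w_j)_*f,e_k\rangle,
\end{equation}
where $\langle w_*f,\phi\rangle=\langle f,\phi\circ w\rangle$.
\end{lem}

\begin{proof}
A crystallographic domain is an orthogonal product of simplices. The translations in $W$ have finite index and form the orthogonal sum of lattices, one for each simplex and each similar to a root lattice (Bourbaki, 1968, V.3 and VI.2). A root lattice has a rational Gram matrix. So the Gram--Schmidt process gives each summand a finite index sublattice with an orthogonal basis whose squared lengths have rational ratios.

If $\Omega$ is not a box, some summand has rank at least two. If $\Omega$ is a box, the basis vectors can be taken of lengths $2a_j$. In either case we obtain an orthogonal basis $v_1,\dots,v_n$ of translations with $|v_2|^2/|v_1|^2=d_1/d_2$, where $d_1,d_2\in\N$. Replace $v_1$ by $d_1v_1$ and rescale it to unit length. This gives $\Lambda$, with $d=d_1d_2$.

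The function $\widetilde y=\sum_{w\in W}\det(w)\,y\circ w$ equals $y$ on $\Omega$. By Poisson summation it has the uniformly convergent expansion $|\T|^{-1}\sum_j\det(w_j)\sum_k\widehat y(k)\,e_k\circ w_j$. The sum of the terms with $4\pi^2|k|^2=\lambda$ is, like $\widetilde y$, odd under each reflection of $W$. It therefore vanishes on $\partial\Omega$ and equals $P_\lambda y$.
\end{proof}

\begin{lem}[Cox, 1989, Theorem 9.12; Montgomery and Vaughan, 2007, Corollary 4.12]\label{lem:primes}
For every $d\in\N$, the primes of the form $x^2+dy^2$ have positive Dirichlet density, so the sum of their reciprocals diverges. For $d=1$, the sum of the reciprocals of those up to $P$ is $\frac12\log\log P+O(1)$.
\end{lem}

\section{Regional strategic sensors on arithmetic domains}

In this section we construct silent states in an arbitrary open subregion. We first divide the frequencies into classes, each of which lies on a sphere.

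Let $q_1,\dots,q_s$ be distinct primes of the form $x^2+dy^2$ that do not divide $2d$, and let $q=q_1\cdots q_s$. Write $q_j=\varpi_j\overline\varpi_j$ with $\varpi_j=x+\ii\sqrt d\,y\in\OO$. The ring $\OO/\varpi_j\OO$ has $q_j$ elements, so $\varpi_j$ generates a maximal ideal, and so does $\overline\varpi_j$. These ideals differ. Otherwise $\varpi_j$ would divide $2x$, so $q_j$ would divide $x$ and then $y$, which is impossible. Put
\[
\rho_j=\varpi_j/\overline\varpi_j,\qquad \rho^u=\rho_1^{u_1}\cdots\rho_s^{u_s}\quad(u\in\Z^s).
\]
The numbers $\rho^u$ have modulus one. They are distinct, because the $\varpi_j$ and $\overline\varpi_j$ are pairwise non-associate prime elements.

For $k\in\Lambda^*$, let $\nu_j(k)$ be the sum of the exponents of $\varpi_j$ and $\overline\varpi_j$ in $k'$, with $\nu_j(k)=\infty$ if $k'=0$. For $J\subseteq\{1,\dots,s\}$, regard $\{0,1\}^J$ as a subset of $\Z^s$ and define
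\begin{gather*}
q_J=\prod_{j\in J}q_j,\qquad \gamma_J=\prod_{j\in J}\overline\varpi_j,\qquad \Gamma_J=\{\gamma_J\rho^v:\ v\in\{0,1\}^J\}\subset\OO,\\
M_J=\{m\in\Lambda^*:\ \nu_j(m)=0\text{ for }j\in J,\ \ \nu_j(m)\ne1\text{ for }j\notin J\}.
\end{gather*}

\begin{lem}\label{lem:classes}
The sets $\Gamma_Jm$, with $J\subseteq\{1,\dots,s\}$ and $m\in M_J$, partition $\Lambda^*$. Each has $2^{|J|}$ elements and lies on a sphere about the origin. Membership in $M_J$ depends only on the class of $m'$ in $\OO/q^2\OO$. If $\delta_J$ is the proportion of these $q^4$ classes that belong to $M_J$, then
\begin{equation}\label{eq:eps}
\sum_J\frac{\delta_J}{q_J}=\varepsilon_s:=\prod_{j=1}^s(1-\beta_j),\qquad \beta_j=\frac1{q_j}\Big(1-\frac1{q_j}\Big)^2.
\end{equation}
\end{lem}

\begin{proof}
If $k=\gamma m$ with $\gamma\in\Gamma_J$ and $m\in M_J$, then necessarily $J=\{j:\nu_j(k)=1\}$, and $\gamma$ is the product over $j\in J$ of whichever of $\varpi_j,\overline\varpi_j$ divides $k'$. Conversely, these choices give such a factorization of every $k$. Also $|\gamma|^2=q_J$ for all $\gamma\in\Gamma_J$.

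By the Chinese remainder theorem, the residues of $m'$ modulo the elements $\varpi_j^2$ and $\overline\varpi_j^2$ are independent. The condition $\nu_j=0$ holds with proportion $(1-1/q_j)^2=q_j\beta_j$, and $\nu_j=1$ with proportion $2\beta_j$. Hence $\delta_J/q_J=\prod_{j\in J}\beta_j\prod_{j\notin J}(1-2\beta_j)$, and summation over $J$ gives \eqref{eq:eps}.
\end{proof}

\begin{lem}\label{lem:torus}
Let $\omega_0\subset\R^n$ be an open ball that injects into $\T$, and suppose that
\begin{equation}\label{eq:small}
8p\,\varepsilon_s<|\omega_0|/|\T|.
\end{equation}
Put $R=p(2s)^s$. If $g_1,\dots,g_p$ are distributions whose supports have diameter at most $\eta\ge0$, then there is a distribution $\mu\ne0$, supported within distance $R\eta$ of $\omega_0$, such that
\begin{equation}\label{eq:silent}
\sum_{k\in\Lambda^*,\ |k|=r}\widehat\mu(k)\,\langle g_i,e_k\rangle=0\qquad\text{for all }r\ge0,\ 1\le i\le p.
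\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal F_\eta$ be the space of Fourier transforms of distributions supported in $\{|x|\le\eta\}$. It contains the polynomials, it is invariant under rotations, and $\mathcal F_\eta\mathcal F_{\eta'}\subseteq\mathcal F_{\eta+\eta'}$. Choose points $\sigma_i$ such that $g_i$ is supported in $\{|x-\sigma_i|\le\eta\}$. Then
\[
\langle g_i,e_\zeta\rangle=e_\zeta(\sigma_i)H_i^0(\zeta)\qquad\text{with }H_i^0\in\mathcal F_\eta.
\]

\emph{Step 1. An almost invariant set of points.} Let $U=\{0,\dots,2s-1\}^s$ and $U^+=\{0,\dots,2s\}^s$. Then $|U^+|\le2|U|$ and $R=p|U|$. Put $Q=q^{2s+3}$ and $G=Q^{-1}\Lambda_0\times\Lambda_1$. Since $q/\gamma_J\in\OO$ and $q^{2s}\rho^{\pm u}\in\OO$ for $u\in U^+$, we have
\begin{equation}\label{eq:fine}
\gamma_J\rho^uG\supseteq q^{-2}\Lambda_0\times\Lambda_1\supseteq\Lambda,\qquad [\gamma_J\rho^uG:\Lambda]=Q^2/q_J
\end{equation}
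for all $J$ and all $u\in U^+$. The index is computed by comparing covolumes.

Let $S=\{0\}\cup\{-\rho^{-u}\sigma_i:u\in U,\ 1\le i\le p\}$. The set $G+S+\dots+S$, with $j$ copies of $S$, is a union of at most $(j+1)^{|S|}$ cosets of $G$. So the number of cosets cannot double at every step. Hence one of these sets, $B$, consists of $c\ge1$ cosets, while $B^+=B+S$ consists of at most $2c$ cosets.

For $x_0\in\R^n$ define the following finite subsets of $\T$:
\[
X_u=\rho^u(x_0+B)/\Lambda\quad(u\in U),\qquad X_{J,w}=\gamma_J\rho^w(x_0+B^+)/\Lambda\quad(w\in U^+).
\]
By \eqref{eq:fine},
\begin{equation}\label{eq:sizes}
|X_u|=cQ^2,\qquad |X_{J,w}|\le2cQ^2/q_J,
\end{equation}
and $X_{J,w}$ is a union of cosets of the group $\T_q=(q^{-2}\Lambda_0\times\Lambda_1)/\Lambda$, which has order $q^4$. The definition of $S$ gives
\begin{equation}\label{eq:maps}
\gamma_J\rho^v(X_u-\sigma_i)\subseteq X_{J,u+v}\qquad(u\in U,\ v\in\{0,1\}^J).
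\end{equation}

We now fix $x_0$, and identify $\omega_0$ with its image in $\T$. As the $\rho^u$ are distinct, the sets $X_u$ are pairwise disjoint unless $x_0'$ lies in a certain countable set. If $x_0$ is uniformly distributed modulo $Q\Lambda_0\times\Lambda_1$, then $\rho^ux_0$ is uniformly distributed in $\T$, so $|X_u\cap\omega_0|$ has mean $cQ^2|\omega_0|/|\T|$. We can therefore choose $x_0$ so that the $X_u$ are disjoint and
\begin{equation}\label{eq:many}
\sum_{u\in U}|X_u\cap\omega_0|\ge|U|\,cQ^2\,|\omega_0|/|\T|.
\end{equation}

\emph{Step 2. The unknowns.} Introduce indeterminates $t_{i,w}$ for $1\le i\le p$ and $w\in\Z^s$. Let $\mathcal P_u^j$ be the space of complex polynomials of degree at most $j$ in the $R$ indeterminates $t_{i,w}$ with $w\in u-U$. Its dimension is $D_j=\binom{R+j}{j}$, and $D_{R+1}\le2D_R$. Let $\tau_v$ be the substitution $t_{i,w}\mapsto t_{i,w+v}$, which maps $\mathcal P_u^j$ onto $\mathcal P_{u+v}^j$.

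For $H=(H_1,\dots,H_p)\in\mathcal F_\eta^p$ and a polynomial $a$, let $a[H](\zeta)$ be the value of $a$ at $t_{i,w}=H_i(\rho^w\zeta)$. Then
\begin{equation}\label{eq:shift}
a[H](\rho^v\zeta)=(\tau_va)[H](\zeta).
\end{equation}
Our unknowns are polynomials $a_x\in\mathcal P_u^R$, one for each $u\in U$ and $x\in X_u\cap\omega_0$. Regarding these $x$ as points of $\omega_0\subset\R^n$, set
\[
Y_H(\zeta)=\sum_xe_{-\zeta}(x)\,a_x[H](\zeta).
\]
This is the Fourier transform of a distribution supported within distance $R\eta$ of $\omega_0$.

\emph{Step 3. The equations.} For $1\le i\le p$, $J\subseteq\{1,\dots,s\}$, $w\in U^+$ and $x^+\in X_{J,w}$, put
\[
b_{iJw}(x^+)=\sum\tau_v(t_{i,0}\,a_x).
\]
The sum is over all $u\in U$, $v\in\{0,1\}^J$ and $x\in X_u\cap\omega_0$ with $u+v=w$ and $\gamma_J\rho^v(x-\sigma_i)=x^+$ in $\T$. Since $0\in u-U$, we have $b_{iJw}(x^+)\in\mathcal P_w^{R+1}$. By \eqref{eq:maps} and \eqref{eq:shift}, for every $m\in\Lambda^*$ and every $H$,
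\begin{equation}\label{eq:identity}
\sum_{\gamma\in\Gamma_J}Y_H(\gamma m)\,e_{\gamma m}(\sigma_i)H_i(\gamma m)
=\sum_{w\in U^+}\Big(\sum_{x^+\in X_{J,w}}e_{-m}(x^+)\,b_{iJw}(x^+)\Big)[H](\gamma_Jm).
\end{equation}
We impose on the $a_x$ the homogeneous linear equations
\begin{equation}\label{eq:linear}
\sum_{x^+\in X_{J,w}}e_{-m}(x^+)\,b_{iJw}(x^+)=0\ \text{ in }\mathcal P_w^{R+1}\qquad\text{for all }i,\ J,\ w\text{ and }m\in M_J.
\end{equation}

\emph{Step 4. The count.} On a coset of $\T_q$, the character $e_{-m}$ is determined up to a constant factor by the class of $m'$ modulo $q^2\OO$. Hence the characters $e_{-m}$ with $m\in M_J$ span a space of dimension at most $\delta_Jq^4$ on each coset, and at most $\delta_J|X_{J,w}|$ on $X_{J,w}$. By \eqref{eq:sizes} and \eqref{eq:eps}, the rank of the system \eqref{eq:linear} is at most
\[
p\,|U^+|\,D_{R+1}\sum_J\delta_J\frac{2cQ^2}{q_J}\le8p\,\varepsilon_s\,|U|\,cQ^2D_R.
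\]
By \eqref{eq:many} and \eqref{eq:small}, the number of scalar unknowns is larger. So \eqref{eq:linear} has a solution $(a_x)\ne0$. For this solution, \eqref{eq:identity} and Lemma~\ref{lem:classes} give
\begin{equation}\label{eq:allH}
\sum_{k\in\Lambda^*,\ |k|=r}Y_H(k)\,e_k(\sigma_i)H_i(k)=0\qquad\text{for all }r,\ i\text{ and all }H\in\mathcal F_\eta^p.
\end{equation}

\emph{Step 5. A nonzero state.} The function $Y_{H^0}$ might vanish identically, so we perturb $H^0$. The points $x$ are distinct, and hence the polynomial $\sum_xe_{-\zeta_0}(x)a_x$ is nonzero for some $\zeta_0$ with $\zeta_0'\ne0$. The points $\rho^w\zeta_0$, $w\in U-U$, are also distinct. By interpolation at these points, there is a $p$-tuple $H^1$ of polynomials in $\zeta$ with $Y_{H^0+H^1}(\zeta_0)\ne0$.

Thus $Y_{H^0+tH^1}=\sum_jt^jY_j$ is a nonzero polynomial in $t$. Each $Y_j$ is the Fourier transform of a distribution supported within distance $R\eta$ of $\omega_0$. Let $j_0$ be the least index with $Y_{j_0}\ne0$, and define $\mu$ by $\widehat\mu=Y_{j_0}$. Taking the coefficient of $t^{j_0}$ in \eqref{eq:allH} with $H=H^0+tH^1$ gives \eqref{eq:silent}.
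\end{proof}

\begin{thm}\label{thm:never}
Let $\Omega$ be arithmetic, let $\omega\subseteq\Omega$ be nonempty and open, and let $p\in\N$. There is $\eta_0=\eta_0(\Omega,\omega,p)>0$ with the following property. Any $p$ sensors of diameter at most $\eta_0$, whatever their locations and spatial distributions, have an infinite-dimensional space of silent states in $C_c^\infty(\omega)$. Consequently
\[
N(\omega,0)=\infty\qquad\text{and}\qquad\lim_{\eta\to0}N(\omega,\eta)=\infty.
\]
If $\Omega$ is a square or a cube, then $N(\omega,\eta)\ge c_\omega\sqrt{\log\log(1/\eta)}$ for small $\eta>0$, with $c_\omega>0$.
\end{thm}

\begin{proof}
Use the coordinates of Lemma~\ref{lem:images}; a similarity does not affect silence. Take a ball of radius $3r_0$ in $\omega$, and let $\omega_0$ be the concentric ball of radius $r_0$. It injects into $\T$, because $\Omega$ is a fundamental domain of $W$. By Lemma~\ref{lem:primes} we can choose the primes so that $8\kappa p\,\varepsilon_s<|\omega_0|/|\T|$. Put
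\[
\eta_0=\frac{r_0}{\kappa p\,(2s)^s}.
\]

Let $f_1,\dots,f_p$ have diameter at most $\eta_0$, and apply Lemma~\ref{lem:torus} to the $\kappa p$ distributions $(w_j)_*f_i$. Let $\chi\ne0$ be smooth, radial and supported in $\{|x|\le r_0/2\}$. Then $y=\mu*\chi$ belongs to $C_c^\infty(\omega)$. It is nonzero, since $\widehat\mu$ and $\widehat\chi$ are nonzero analytic functions. It satisfies \eqref{eq:silent}, since $\widehat\chi$ is radial. By \eqref{eq:images}, $y$ is silent.

The sensors are real, so the real and imaginary parts of $y$ are silent too, and we may take $y$ real. The states $y,\Delta y,\Delta^2y,\dots$ are all silent, and their Fourier transforms show that they are linearly independent.

For a square or a cube we have $d=1$. Use all the primes congruent to $1$ modulo $4$ up to $P$. Lemma~\ref{lem:primes} gives $\varepsilon_s\le C(\log P)^{-1/2}$, so $\log P=C'p^2$ suffices, with $C'$ depending on $\Omega$ and $\omega$. As $s\le P$, this yields $\eta_0\ge\exp(-\exp(C''p^2))$. If $p=N(\omega,\eta)$ is finite, then $\eta>\eta_0$, and the last assertion follows.
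\end{proof}

\begin{rem}\label{rem:other}
Silence is a property of the spectral projections alone. The same states therefore give zero output for the Caputo equation, the wave equation and the Schr\"odinger equation. Omitting the signs in \eqref{eq:images} gives the theorem for Neumann boundary conditions.
\end{rem}

\section{An approach for the regional gradient reconstruction}

We now show that one sensor is enough in all the remaining domains. Let $\Omega=\prod_j(0,a_j)$ be non-arithmetic. For $k\in\N^n$ put
\[
\theta_j=\frac{\pi^2}{a_j^2},\quad \phi_{j,m}(x_j)=\sqrt{\frac2{a_j}}\sin\frac{m\pi x_j}{a_j},\quad
\xi_k=\prod_j\phi_{j,k_j},\quad \lambda_k=\sum_j\theta_jk_j^2.
\]

\begin{lem}\label{lem:simple}
There are an ordering of the coordinates and a constant $C$ such that the eigenvalue $\lambda_k$ is simple whenever
\begin{equation}\label{eq:cone}
k_j\ge C\sum_{i>j}k_i^2
\end{equation}
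for all $j=1,\dots,n-1$.
\end{lem}

\begin{proof}
Let $V$ be the rational span of the $\theta_j$, and consider the real vector space of $\Q$-linear maps $L:V\to\R$. For $i\ne j$ the numbers $\theta_i,\theta_j$ are independent over $\Q$, so the equation $L(\theta_i)/\theta_i=L(\theta_j)/\theta_j$ defines a proper subspace. Choose $L$ outside these subspaces, and order the coordinates so that $t_j=L(\theta_j)/\theta_j$ is increasing. Put
\[
C_1=\frac{t_n-t_1}{\min_j(t_{j+1}-t_j)}\ge1,\qquad C=C_1\frac{\max_j\theta_j}{\min_j\theta_j}.
\]

Suppose that $\lambda_l=\lambda_k$ and that $l_i=k_i$ for all $i<j$, where $j<n$. Then $\sum_{i\ge j}\theta_i(l_i^2-k_i^2)=0$. Apply $L$ to this identity and subtract $t_j$ times the identity. We obtain
\[
\sum_{i>j}(t_i-t_j)\theta_il_i^2=\sum_{i>j}(t_i-t_j)\theta_ik_i^2,
\qquad\text{whence}\qquad \sum_{i>j}\theta_il_i^2\le C_1\sum_{i>j}\theta_ik_i^2.
\]
It follows that $\theta_j|l_j^2-k_j^2|\le C_1\sum_{i>j}\theta_ik_i^2$. By \eqref{eq:cone}, $|l_j^2-k_j^2|\le k_j<l_j+k_j$, so $l_j=k_j$. By induction this holds for all $j<n$, and then $l_n=k_n$ as well.
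\end{proof}

\begin{thm}\label{thm:one}
Let $\Omega$ be non-arithmetic. Suppose that for each $j$ there is a nonempty open interval $I_j\subset(0,a_j)$ such that $\omega$ does not meet $\{x_j\in I_j\}$; this holds whenever $\overline\omega\subset\Omega$. Then every sensor $f$ with $\langle f,\xi_k\rangle\ne0$ for all $k$ is gradient $\omega$-strategic.

A pointwise sensor $\delta_\sigma$, $\sigma\in\Omega$, is gradient $\omega$-strategic for all $\omega$ with $\overline\omega\subset\Omega$ if and only if every $\sigma_j/a_j$ is irrational.
\end{thm}

\begin{proof}
Let $y_0\in H_0^1(\omega)$ be admissible. We reconstruct its coefficients $y_k=(y_0,\xi_k)$ from the output. Let $\mathcal L_j$ be the set of $k\in\N^n$ that satisfy \eqref{eq:cone} for the indices $j,\dots,n-1$. Thus $\mathcal L_n=\N^n$.

For $k\in\mathcal L_1$ the eigenvalue is simple, so Proposition~\ref{prop:modes} gives $y_k=c_{\lambda_k}/\langle f,\xi_k\rangle$.

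Suppose that the coefficients are known on $\mathcal L_j$, where $j<n$, and let $k\in\mathcal L_{j+1}$. Let $d_m$ be the coefficient whose index is $k$ with the $j$th entry replaced by $m$. This index lies in $\mathcal L_j$ for all $m\ge m_0:=\lceil C\sum_{i>j}k_i^2\rceil$, so those $d_m$ are known. The function
\[
\sum_{m\ge1}d_m\phi_{j,m}(x_j)=\int y_0(x)\prod_{i\ne j}\phi_{i,k_i}(x_i)\,dx_i
\]
vanishes on $I_j$. Therefore
\begin{equation}\label{eq:gram}
\sum_{m<m_0}(\phi_{j,m},\phi_{j,l})_{L^2(I_j)}\,d_m=-\sum_{m\ge m_0}(\phi_{j,m},\phi_{j,l})_{L^2(I_j)}\,d_m,\qquad 1\le l<m_0.
\end{equation}
The sines are linearly independent on $I_j$, so the matrix on the left is positive definite. Hence \eqref{eq:gram} determines the remaining $d_m$, and $y_k$ is known. After $n-1$ steps we have all the coefficients, and $\nabla y_0=\sum_ky_k\nabla\xi_k$ in $(L^2(\Omega))^n$.

If every $\sigma_j/a_j$ is irrational, then $\xi_k(\sigma)\ne0$ for all $k$, and the first part applies. Conversely, suppose that $\sigma_1/a_1$, say, is rational with denominator $m$. Take a smooth function $g\ne0$ that is odd, has period $2a_1/m$ and vanishes near the multiples of $a_1/m$. Its sine series contains only indices divisible by $m$, and those sines vanish at $\sigma_1$. The product of $g(x_1)$ with a bump function of the other variables is then a silent state in $C_c^\infty(\Omega)$.
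\end{proof}

Theorems~\ref{thm:never} and~\ref{thm:one} together give the classification.

\begin{cor}
For a crystallographic domain $\Omega$ the following are equivalent.
\begin{enumerate}
\item Some finite suite of pointwise sensors is gradient $\omega$-strategic for some nonempty open $\omega$.
\item $N(\omega,\eta)$ stays bounded as $\eta\to0$ for some nonempty open $\omega$.
\item For almost every $\sigma$, the sensor $\delta_\sigma$ is gradient $\omega$-strategic for every $\omega$ with $\overline\omega\subset\Omega$.
\item $\Omega$ is a box whose squared side lengths are pairwise incommensurable.
\end{enumerate}
\end{cor}

\begin{rem}
The condition on $\omega$ in Theorem~\ref{thm:one} cannot be replaced by small volume. In the box $\Omega_3$ of Section~\ref{sec:example}, let $\omega$ be the intersection of $\Omega_3$ with any open neighbourhood of the quadrilateral that joins the centres of the four faces parallel to the $x_3$-axis. We claim that no finite suite of pointwise sensors is gradient $\omega$-strategic.

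Put $X_j=\pi x_j/a_j$. Lemma~\ref{lem:torus}, rescaled and followed by a radial mollification, gives a smooth real $g\ne0$ on $\R^2/2\pi\Z^2$, supported as close to $(\pi/2,\pi/2)$ as we wish, whose spectral components all vanish on a prescribed finite set. Take for this set the points $(\pm X_1\pm X_2,\pm X_3)$ coming from the sensors, and let
\[
y_0=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,g(\epsilon_1X_1+\epsilon_2X_2,\epsilon_3X_3).
\]
Then $y_0\in H_0^1(\omega)$, and $y_0\ne0$ because only one term is present near $X=(\pi/4,\pi/4,\pi/2)$. A mode $(m,l)$ of $g$ contributes only to the eigenvalue $(1+\sqrt2)(m^2+l^2)$, so $y_0$ is silent.
\end{rem}

\section{Applications}

Let $\Omega_2=(0,1)^2$. We identify $k=(k_1,k_2)$ with the Gaussian integer $k_1+\ii k_2$, so that $\xi_k=2\sin(k_1\pi x_1)\sin(k_2\pi x_2)$ has eigenvalue $\pi^2|k|^2$. No finite suite observes the whole square. We examine the three types of sensors considered by Ge et al.\ (2016).

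\medskip\noindent\textbf{Case 1. Zone sensors}\smallskip

Theorem~\ref{thm:never} gives the lower bound in \eqref{eq:bounds}. For the upper bound we design sensors that ignore most of the modes sharing an eigenvalue with certain selected modes.

Fix $h\ge2$ and $k\in\N^2$. A Gaussian integer $l$ with $|l|=|k|$ is a \emph{near partner} of $k$ if $l\overline w=gk$ or $l\overline w=g\overline k$ for some $g,w\in\Z[\ii]$ with $0<|w|\le h$. Otherwise it is a \emph{far partner}. Both sets of partners are invariant under the eight symmetries of $\Z[\ii]$, and $k$ is its own near partner.

\begin{lem}\label{lem:rows}
Let $0<\epsilon<1$. There is an integer $p\le C\epsilon^{-1}\log h$, with $C$ absolute, such that for every $\nu\in\N$ there is a set $G_\nu$ of integers $m\ge\nu$, of natural density at least $1-\epsilon$, with the following properties for $m\in G_\nu$.
\begin{enumerate}
\item At most $p$ near partners of $m+\ii\nu$ lie in $\N^2$.
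\item If $l$ is a far partner of $m+\ii\nu$, and $l^*\ne l$ is a Gaussian integer with $|l^*|=|m^*+\ii\nu|$ for some integer $m^*\ge\nu$, then $|l^*-l|>h$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau(k)$ count the divisors $\gamma$ of $k$ in $\Z[\ii]$ that are coprime to $\overline\gamma$ and satisfy $|\gamma|\le h$. Suppose that $l\overline w=gk$ as above, and write $l/k=g_0/\gamma$ in lowest terms. Then $\gamma$ divides both $k$ and $\overline w$. Since $|g_0|=|\gamma|$, the numerator $g_0$ is an associate of $\overline\gamma$. So every near partner is, up to a symmetry, of the form $k\overline\gamma/\gamma$ with $\gamma$ counted by $\tau(k)$. At most $2\tau(k)$ near partners therefore lie in $\N^2$.

If $\gamma$ is coprime to $\overline\gamma$ and divides a rational integer, then so does $|\gamma|^2$. Hence the $m$ with $\gamma\mid m+\ii\nu$ form at most one class modulo $|\gamma|^2$. It follows that $m\mapsto\tau(m+\ii\nu)$ is periodic, with mean at most $\sum_{0<|\gamma|\le h}|\gamma|^{-2}\le C_1\log h$. Take $p=\lceil2C_1\epsilon^{-1}\log h\rceil$. Then the periodic set where $2\tau(m+\ii\nu)\le p$ has density at least $1-\epsilon$.

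We obtain $G_\nu$ from this set by removing all $m<\nu$ and all $m$ for which
\begin{equation}\label{eq:pell}
A(2m+v)^2+|w|^2(4\nu^2-A),\qquad A=|w|^2-v^2,
\end{equation}
is a perfect square for some $w\in\Z[\ii]$ and $v\in\Z$ with $0<|w|\le h$, $|v|\le2h$ and $A\notin\{0,4\nu^2\}$. An equation $x^2-At^2=c$ with $Ac\ne0$ has $O(\log r)$ integer solutions with $|t|\le r$. Indeed, it has finitely many unless $A$ is a positive non-square, and then the solutions form finitely many orbits under the units of Pell's equation. So the removal does not change the density.

Suppose that property 2 fails, and put $w=l^*-l$ and $v=m^*-m$. Then $0<|w|\le h$. Also $|v|\le2h$, because $\sqrt{t^2+\nu^2}$ has derivative at least $1/2$ for $t\ge\nu$. Expanding $|l+w|^2=(m+v)^2+\nu^2$ gives $2\operatorname{Re}(l\overline w)=2mv-A$. Hence
\[
\big(2\operatorname{Im}(l\overline w)\big)^2=4|w|^2(m^2+\nu^2)-(2mv-A)^2,
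\]
and the right side equals \eqref{eq:pell}. Since $m\in G_\nu$, we have $A\in\{0,4\nu^2\}$. If $A=0$, these formulas give $l\overline w=v(m\pm\ii\nu)$. If $A=4\nu^2$, they give $l\overline w=(v\pm2\ii\nu)(m\pm\ii\nu)$ with equal signs. In both cases $l$ is a near partner, a contradiction.
\end{proof}

In the rest of Case 1 we write $\widehat\varphi(\zeta)=\int\varphi(x)e^{-\ii\pi\zeta\cdot x}dx$.

\begin{lem}\label{lem:filter}
There is an absolute constant $C_0\ge1$ with the following property. Let $Z\subset\Z^2$ be invariant under changes of sign of the coordinates, and let its points be more than $h=C_0/\eta$ apart. Then there is a real $\varphi\in C^\infty(\R^2)$, even in each variable and supported in $\{|x|\le\eta/2\}$, such that the zeros of $\widehat\varphi$ in $\Z^2$ are exactly the points of $Z$.
\end{lem}

\begin{proof}
Fix a smooth $\chi$ supported in the unit disc with $\widehat\chi(0)=1$. Put $r=\eta/32$ and $\chi_r(x)=r^{-2}\chi(x/r)$. For $k\in\Z^2\setminus Z$, let $Z_k=\{k\}\cup\{l\in Z:|l-k|>h\}$. The matrix $(\widehat\chi(r(l-l')))_{l,l'\in Z_k}$ has unit diagonal. Since $\widehat\chi(\zeta)=O(|\zeta|^{-3})$, its off-diagonal absolute column sums are $O((rh)^{-3})$, which is at most $1/2$ if $C_0$ is large. So the matrix is invertible on $\ell^1(Z_k)$.

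Consequently, for some $(c_l)\in\ell^1(Z_k)$, the transform of $\chi_r(x)\sum_lc_le^{\ii\pi l\cdot x}$ equals $1$ at $k$ and $0$ on the rest of $Z_k$. Apply to this function the differential operator with symbol $\prod_{l\in Z\setminus Z_k}|\zeta-l|^2$, and then a narrow mollifier. The result is smooth and supported in $\{|x|\le2r\}$, and its transform vanishes on $Z$ but not at $k$.

Consider the Fr\'echet space of smooth $\psi$ supported in $\{|x|\le2r\}$ with $\widehat\psi=0$ on $Z$. We have shown that each condition $\widehat\psi(k)=0$, $k\in\Z^2\setminus Z$, defines a proper closed subspace. By Baire's theorem some $\psi$ lies in none of them. Define $\varphi$ by $\widehat\varphi(\zeta)=\prod_{\pm,\pm}|\widehat\psi(\pm\zeta_1,\pm\zeta_2)|^2$. It is a convolution of eight functions supported in $\{|x|\le2r\}$, and it has the stated properties.
\end{proof}

\begin{thm}\label{thm:zone}
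Let $\omega\subseteq(0,a)\times(0,1)$ with $a<1$, and let $0<\eta\le1/2$. There are an integer
\[
p\le\frac{C}{1-a}\log\frac1\eta,
\]
with $C$ absolute, and a smooth $\varphi$ supported in $\{|x|\le\eta/2\}$ with the following property. For almost all points $\sigma_1,\dots,\sigma_p\in\Omega_2$ at distance greater than $\eta/2$ from $\partial\Omega_2$, the zone sensors $f_i=\varphi(\cdot-\sigma_i)$ are gradient $\omega$-strategic.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:rows} with $h=C_0/\eta$ and $\epsilon=(1-a)/2$. Choose a sequence $(\nu_j)$ in which every positive integer occurs infinitely often, and numbers $r_j\ge\nu_j$ with $r_{j+1}>2r_j^2+h$. Call $m+\ii\nu_j$ a \emph{target} if $m\in G_{\nu_j}$ and $r_j\le m\le r_j^2$. Let $Z$ be the set of all far partners of all targets.

The points of $Z$ are more than $h$ apart. For points coming from the same $j$ this is Lemma~\ref{lem:rows}, and otherwise their moduli differ by more than $h$. Distinct targets have distinct moduli, so no target lies in $Z$. Let $\varphi$ be given by Lemma~\ref{lem:filter}. As it is even in each variable, $\langle f_i,\xi_l\rangle=\widehat\varphi(l)\xi_l(\sigma_i)$.

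For any $p$ distinct modes $l$, the determinant of $(\xi_l(\sigma_i))$ is a nonzero analytic function of $(\sigma_1,\dots,\sigma_p)$, because the modes are linearly independent. Outside a null set, none of these countably many determinants vanishes. Fix such points, and let $y_0\in H_0^1(\omega)$ be silent, with coefficients $y_l$. For every target $k$,
\[
\sum_{l\in\N^2,\ |l|=|k|}y_l\,\widehat\varphi(l)\,\xi_l(\sigma_i)=0,\qquad i=1,\dots,p.
\]
Only near partners contribute, and there are at most $p$ of them. Hence $y_k\widehat\varphi(k)=0$, and so $y_k=0$.

Fix $\nu\in\N$ and put
\[
F(\zeta)=\int_\omega y_0(x)\sin(\pi\zeta x_1)\sin(\pi\nu x_2)\,dx.
\]
This entire function is odd, and $|F(\zeta)|\le C'e^{\pi a|\operatorname{Im}\zeta|}$. Let $r=r_j^2$ tend to infinity along the indices with $\nu_j=\nu$. Then $F(\pm m)=0$ for all $m\in G_\nu\cap[\sqrt r,r]$. If $F\not\equiv0$, Jensen's formula gives
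\[
(2-2\epsilon-o(1))\,r\le2\sum_{m\in G_\nu\cap[\sqrt r,r]}\log\frac rm\le2ar+O(1).
\]
This is impossible, since $1-\epsilon>a$. So $F\equiv0$ for every $\nu$, and $y_0=0$.
\end{proof}

\medskip\noindent\textbf{Case 2. Pointwise sensors}\smallskip

By Theorem~\ref{thm:never}, no finite suite of pointwise sensors is gradient strategic on any open subregion of $\Omega_2$. This remains true if the sensors also measure derivatives of any fixed order, or the flux at boundary points. In contrast, on $(0,1)\times(0,2^{1/4})$ almost any single point suffices.

Remark~\ref{rem:other} gives an acoustic form of the result. Given finitely many points of a square membrane and any nonempty open set, there is a smooth nonzero initial velocity supported in that set under which all the points stay at rest forever.

\medskip\noindent\textbf{Case 3. Filament and polygonal sensors}\smallskip

For the spatial distributions most often used in examples, the obstruction needs no bound on the diameter. Call a sensor \emph{elementary} if it is a finite sum of terms $g\,m_F$. Here $F$ is a convex polytope of any dimension, $m_F$ is its surface measure, and $g$ is a finite sum of products of polynomials and complex exponentials.

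\begin{prop}\label{prop:elementary}
On an arithmetic domain, no finite suite of elementary sensors is gradient $\omega$-strategic for any nonempty open $\omega$.
\end{prop}

\begin{proof}
Call a compactly supported distribution $f$ \emph{reducible} if $Lf$ has finite support for some nonzero differential operator $L$ with constant coefficients. Such operators commute and have nonzero products. Hence the reducible distributions form a vector space that is closed under differentiation, and $f$ is reducible whenever $Lf$ is reducible for some $L\ne0$.

We show by induction on $\dim F$ that $g\,m_F$ is reducible. This is clear when $F$ is a point. Otherwise take a vector $v\ne0$ parallel to $F$ and a polynomial $P\ne0$ with $P(\partial_v)g=0$. By the divergence theorem, $\partial_v(g\,m_F)-(\partial_vg)m_F$ is a linear combination of the $g\,m_{F'}$ over the facets $F'$ of $F$. Iterating, we find that $P(\partial_v)(g\,m_F)$ is a sum of derivatives of terms of the same kind on the facets. These are reducible, and so is $g\,m_F$.

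Now let $f_1,\dots,f_p$ be elementary, and let $g_l$ run over their images $(w_j)_*f_i$ from Lemma~\ref{lem:images}. Choose one operator $L\ne0$ for which every $Lg_l$ has finite support. Split these distributions into pieces supported at single points, and apply Lemma~\ref{lem:torus} to the pieces, with $\eta=0$, $\overline{\omega_0}\subset\omega$ and $s$ large. We have $\langle Lg_l,e_\zeta\rangle=\ell(\zeta)\langle g_l,e_\zeta\rangle$ for a polynomial $\ell\ne0$. So the distribution with Fourier transform $\ell\widehat\mu$ is nonzero, is supported in $\overline{\omega_0}$, and satisfies \eqref{eq:silent} for all the $g_l$. We conclude as in the proof of Theorem~\ref{thm:never}.
\end{proof}

Ge et al.\ (2016, Section 5) consider a rectangle with distribution $\sin(\sqrt2\pi x_1)\sin(\sqrt2\pi x_2)$, a point, and a segment with distribution $\sin(\sqrt2\pi x_1)\sin(\pi x_2)$. Their criteria for these sensors treat the eigenvalues of $\Omega_2$ as simple. All three sensors are elementary. By Proposition~\ref{prop:elementary}, none of them, and no finite suite made of them, is gradient strategic on any open subregion.

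\section{Conclusions}

On crystallographic domains, the number of sensors that regional observation saves is decided by arithmetic. On a box with pairwise incommensurable squared sides, one pointwise sensor recovers the gradient in any interior subregion, even where the whole domain needs infinitely many. On every other crystallographic domain, no bounded number of arbitrarily small sensors observes any open subregion. On the square, $O(\log(1/\eta))$ suitably shaped zone sensors of diameter $\eta$ are nevertheless enough.

Two questions remain open. The bounds in \eqref{eq:bounds} do not match, so the exact growth of $N(\omega,\eta)$ on the square is unknown. Also, Theorems~\ref{thm:one} and~\ref{thm:zone} concern exact data, and we have proved no stability estimate for them.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agranovsky, M. L., \& Quinto, E. T. (2003). Stationary sets for the wave equation in crystallographic domains. \emph{Trans. Amer. Math. Soc.}, 355, 2439--2451.

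Al-Saphory, R. A., Al-Joubory, M. A., \& Jasim, M. K. (2013). Regional strategic sensors characterizations. \emph{J. Math. Comput. Sci.}, 3, 401--418.

B\'erard, P. H. (1980). Spectres et groupes cristallographiques I: domaines euclidiens. \emph{Invent. Math.}, 58, 179--199.

Bourbaki, N. (1968). \emph{Groupes et alg\`ebres de Lie, Chapitres IV--VI}. Hermann.

Cheng, X., Jin, B., Kian, Y., \& Li, Z. (2026). Recovery of a source of anomalous diffusion from space-time sparse data. arXiv:2610.33896.

Cox, D. A. (1989). \emph{Primes of the form $x^2+ny^2$}. Wiley.

El Jai, A., \& Pritchard, A. J. (1988). \emph{Sensors and controls in the analysis of distributed systems}. Ellis Horwood.

El Jai, A., Simon, M. C., \& Zerrik, E. (1993). Regional observability and sensor structures. \emph{Sensors and Actuators A}, 39, 95--102.

F\o lner, E. (1955). On groups with full Banach mean value. \emph{Math. Scand.}, 3, 243--254.

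Ge, F., Chen, Y., \& Kou, C. (2016). On the regional gradient observability of time fractional diffusion processes. \emph{Automatica}, 74, 1--9.

Green, A. W., Le Balc'h, K., Martin, J., \& Orsoni, M.-A. (2024). On the dimension of observable sets for the heat equation. arXiv:2407.20954.

Hettlich, F., \& Rundell, W. (2001). Identification of a discontinuous source in the heat equation. \emph{Inverse Problems}, 17, 1465--1482.

Kahane, J.-P. (1962). Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 79, 93--150.

Montgomery, H. L., \& Vaughan, R. C. (2007). \emph{Multiplicative number theory I: classical theory}. Cambridge University Press.

Podlubny, I. (1999). \emph{Fractional differential equations}. Academic Press.

Sakamoto, K., \& Yamamoto, M. (2011). Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems. \emph{J. Math. Anal. Appl.}, 382, 426--447.

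Sakawa, Y. (1975). Observability and related problems for partial differential equations of parabolic type. \emph{SIAM J. Control}, 13, 14--27.

Tamari, D. (1954). A refined classification of semi-groups leading to generalised polynomial rings with a generalised degree concept. \emph{Proc. Int. Congr. Math., Amsterdam}, 439--440.

Zerrik, E., \& Bourray, H. (2003). Gradient observability for diffusion systems. \emph{Int. J. Appl. Math. Comput. Sci.}, 13, 139--150.

\endgroup
\end{document}
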